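\documentclass[12pt]{amsart}

\usepackage{geometry,enumitem,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}

\title[Sharp integrability with free end times]{Sharp Integrability of the Density in Unit Speed Transport with Free End Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider optimal transport with free end times in $\R^n$, $n\ge2$, for particles that move at unit speed and pay a running cost $g'(t)>0$, where $g$ is $C^2$ on $(0,\infty)$. Ghoussoub, Kim and Palmer solved the Eulerian form of this problem in the class of measures. We determine how integrable the density of moving particles is when both marginals have bounded, compactly supported densities. It can be unbounded, but it always lies in $L^2$ at each time and in $L^{2+1/(n-1)}$ in space-time. If $g$ is not concave, neither exponent can be raised. If $g$ is concave, the critical exponent at a fixed time becomes $2+1/(n-1)$. The one in space-time changes only for linear $g$, where it is $2+2/(n-1)$. The examples use uniform measures on disjoint compact sets, and the estimates rest on a pointwise inequality between the forward and the backward flows.
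\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In order to find convexity in the energy of an interacting gas, McCann \cite{McC} joined two probability densities $\mu$ and $\nu$ on $\R^n$ by moving mass along the segments of an optimal plan $\pi$ for the quadratic cost,
\[
\mu_t=\big((1-t)x+ty\big)_\#\pi,\qquad 0\le t\le 1 .
\]
One consequence of his theory is that the mass is never more concentrated on the way than it is at the two ends:
\begin{equation}\label{eq:McCann}
\|\mu_t\|_{L^\infty}\le\max\big\{\|\mu\|_{L^\infty},\|\nu\|_{L^\infty}\big\}.
\end{equation}
The same is true for the costs $|y-x|^p$ with $p>1$; see \cite[Section 9.3]{AGS}. The curve $\mu_t$ solves the Eulerian problem of Benamou and Brenier \cite{BB}, in which all particles arrive at the same moment.

Ghoussoub, Kim and Palmer \cite{GKP} let each particle choose when to stop. Given controls $A(t)\in\A$, they studied the cost
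\[
c(x,y)=\inf_{\tau,A(\cdot)}\Big\{\int_0^\tau K(t,\gamma,A)\,dt;\ \dot\gamma=f(\gamma,A),\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}.
\]
They found an equivalent Eulerian problem, whose unknown is a \emph{density process} that loses mass as the particles stop. They also showed that the structure of the solution depends on whether $K$ is strictly increasing in time (\textbf{TC}), strictly decreasing (\textbf{TD}), or stationary (\textbf{TS}). Their minimizer is a family of measures, and its density appears only informally \cite[Theorem 4.3 and Remark 4.4]{GKP}. It is natural to ask how far this can be improved, and in particular how much of \eqref{eq:McCann} survives.

In this paper we answer the question for the model that links their theory to the classical one \cite[Section 7]{GKP}, namely
\begin{equation}\label{eq:model}
\A=S^{n-1},\qquad f(q,A)=A,\qquad K(t,q,A)=g'(t).
\end{equation}
We assume throughout that $n\ge2$, that $g$ is $C^2$ with $g'>0$ on $(0,\infty)$, and that $\mu,\nu$ have bounded densities supported in a compact convex set $\Omega$. Here $c(x,y)=g(|y-x|)$. A particle going from $x$ to $y$ has velocity $v=(y-x)/|y-x|$ and end time $\tau=|y-x|$, so those still moving at time $t$ are distributed as
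\begin{equation}\label{eq:eta}
\eta_t=(x+tv)_\#\big(\pi|_{\{\tau>t\}}\big).
\end{equation}
For $g(t)=t^2$, the plan and the paths are those of McCann, and only the clock is different.

This change of clock destroys \eqref{eq:McCann}, by an amount that can be computed exactly. Call $p$ the \emph{critical exponent} if, for all such marginals, every minimizer is integrable to each power in $[1,p)$, while for some marginals no minimizer is integrable to any power above $p$. We show in Theorem \ref{thm:table} that the critical exponents are as follows.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
 & \text{at a fixed time} & \text{in space-time}\\ \hline
g\text{ not concave (includes \textbf{TC})} & 2 & 2+\frac1{n-1}\\
g\text{ concave, not linear (includes \textbf{TD})} & \big(2+\frac1{n-1}\big)^* & 2+\frac1{n-1}\\
g\text{ linear (\textbf{TS})} & \big(2+\frac1{n-1}\big)^* & \big(2+\frac2{n-1}\big)^*
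\end{array}
\end{equation}
The unstarred exponents are attained. At the starred ones we prove estimates of weak type, and do not decide whether the strong ones hold. The constants do not depend on $g$, and the supports of $\mu$ and $\nu$ may overlap. The examples exist for every $g$, and their marginals are uniform on disjoint compact sets. For suitable $g$ in the cases \textbf{TC} and \textbf{TD}, they also solve problems with a smooth Hamiltonian that satisfy all the hypotheses of the barrier theorem \cite[Theorem 5.5]{GKP}; see Remark \ref{rem:smooth}.

The proof has three ingredients.
\begin{itemize}
\item \emph{An inequality between a flow and its reverse.} Let $\hat\eta_t$ be the density obtained by transporting $\nu$ back to $\mu$ along the same plan. We prove in Theorem \ref{thm:product} that
\begin{equation}\label{eq:product-intro}
\eta_t(x+tv)\,\hat\eta_t(y-tv)\le\mu(x)\,\nu(y)\qquad\text{for $\pi$-a.e.\ $(x,y)$ with $\tau>t$.}
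\end{equation}
Thus compression in one flow forces expansion in the other, and expansion is limited by the volume of $\Omega$.
\item \emph{An exchange of paths.} When $g$ is concave, suitable parts of the reverse flow taken at different times must occupy disjoint regions. This improves the volume count (Lemma \ref{lem:volume}).
\item \emph{Arrays of small lenses.} A lens is a thin spherical cap whose mass travels towards the centre of its sphere. We show that many lenses can be placed side by side, and one behind another, without losing optimality (Lemma \ref{lem:lenses}). If $g''>0$, a whole stack of them can focus at the same moment. If $g''<0$, its lenses focus one after another. For linear $g$ we use a single layer.
\end{itemize}

The closest earlier estimates concern the \emph{transport density} of Monge's problem, which is the time integral $\int\eta_t\,dt$ for linear $g$. It is bounded when the marginals are \cite{FM,DP,S}. The contraction argument of Santambrogio \cite{S} uses one marginal at a time. Its analogue for \eqref{eq:eta} bounds the density by $\|\mu\|_{L^\infty}(1-t/\tau)^{1-n}$, which gives space-time integrability only for $p<n/(n-1)$. Dweik and Mazanti \cite{DM} obtained $L^p$ bounds for agents who leave a domain at maximal speed. There the target is a regular boundary, whose geometry prevents focusing; see also \cite{DS}. Sobolev bounds for a free end time problem with diffusion are proved in \cite{DGKP}. We know of no earlier determination of the exponents in \eqref{eq:table}.

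Several of our tools are borrowed. Computing Jacobians from Alexandrov second derivatives is the method of \cite{McC,CMS}, and localizing away from the diagonal is familiar for concave costs \cite{GM,PPS}. Inequality \eqref{eq:product-intro} has the form of the four function versions of the Pr\'ekopa--Leindler inequality \cite{CM}. The exchange of paths is a version of the stop-go principle of \cite{BCH}, which is also discussed in \cite{GKP}. The proportions of our lenses are those of Knapp's example in Fourier restriction theory.

Section \ref{sec:Euler} shows that every Eulerian minimizer has the form \eqref{eq:eta}. Sections \ref{sec:flows} and \ref{sec:upper} contain the estimates, and Section \ref{sec:examples} the examples. In the last section we draw two consequences for the classical problem with cost $g(|y-x|)$.

\section{The Eulerian problem and its minimizers}\label{sec:Euler}

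In this section we reduce the Eulerian problem to the study of optimal plans. Our standing hypotheses are the following.
\begin{enumerate}[label=\textbf{A\arabic*}]\setcounter{enumi}{-1}
\item\label{A0} The function $g$ is continuous on $[0,\infty)$ with $g(0)=0$, and is $C^2$ with $g'>0$ on $(0,\infty)$.
\item\label{A1} The dimension is $n\ge2$. The probability measures $\mu,\nu$ have bounded densities, and are supported in a compact convex set $\Omega\subset\R^n$ of diameter $D$.
\end{enumerate}
We identify an absolutely continuous measure with its density. We write $\|\cdot\|$ for the $L^\infty$ norm, $|E|$ for Lebesgue measure, and
\[
\kappa=\frac1{n-1}.
\]
An \emph{optimal plan} is a minimizer of $\int c\,d\pi$, where $c(x,y)=g(|y-x|)$, among measures with marginals $\mu$ and $\nu$. The symbols $\tau$ and $v$ denote the length and the direction of $y-x$.

Following \cite{GKP}, consider a measurable family $\rho(t)$ of nonnegative measures on $\R^n\times\A$, with $\int(1+|A|)\,d\rho(t)$ locally integrable in $t\ge0$, and a measure $\tilde\rho$ on $\R^+\times\R^n$ with second marginal $\nu$. The pair is \emph{admissible} if
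\begin{equation}\label{eq:continuity}
\int w\,d\tilde\rho=\int w(0,\cdot)\,d\mu+\int_0^\infty\!\!\int\big(\partial_tw+A\cdot\nabla w\big)\,d\rho(t)\,dt
\end{equation}
for all $w\in C^1_c(\R\times\R^n)$. The Eulerian problem is to minimize $\iint K\,d\rho(t)\,dt$ over admissible pairs.

\begin{proposition}\label{prop:Euler}
Assume \ref{A0} and \ref{A1}. The Eulerian problem for \eqref{eq:model} has a minimizer. For each minimizer there is an optimal plan $\pi$ such that the spatial marginal of $\rho(t)$ is given by \eqref{eq:eta} for a.e.\ $t$. Every optimal plan arises in this way.
\end{proposition}

\begin{proof}
For any plan $\pi$, the pair
\[
\rho(t)=(x+tv,v)_\#\big(\pi|_{\{\tau>t\}}\big),\qquad\tilde\rho=(\tau,y)_\#\pi
\]
is admissible and has cost $\int c\,d\pi$.

Conversely, take an admissible pair. Let $\eta_t$ be the spatial marginal of $\rho(t)$, and let $b(t,q)$ be the conditional mean of $A$ given $q$. We record stopped particles in an extra coordinate $r$, by setting
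\[
\bar\eta_t=\eta_t\otimes\delta_0+\int_{\{s<t\}}\delta_{(y,\,t-s)}\,\tilde\rho(ds,dy),\qquad
\bar b(t,q,r)=\begin{cases}(b(t,q),0),&r\le0,\\(0,1),&r>0.\end{cases}
\]
By \eqref{eq:continuity}, $\partial_t\bar\eta+\operatorname{div}(\bar b\,\bar\eta)=0$ on $\R^{n+1}$ with initial value $\mu\otimes\delta_0$. After a change on a null set of times, $\bar\eta_t$ is therefore a narrowly continuous curve of probability measures. The superposition principle \cite[Theorem 8.2.1]{AGS} states that, if $\int|\bar b|^2d\bar\eta_t$ is locally integrable in time, then $\bar\eta_t$ is the law at time $t$ of a random integral curve $(\gamma,r)$ of $\bar b$. (One applies it on consecutive bounded intervals and concatenates.)

Since $r(0)=0$ and $\dot r=1_{\{r>0\}}$, we have $r(t)=(t-\tau_\gamma)_+$ for a random time $\tau_\gamma$, after which $\gamma$ is constant. Looking at $\{r>0\}$ shows that $(\tau_\gamma,\gamma(\tau_\gamma))$ has law $\tilde\rho$. Looking at $\{r=0\}$ shows that, for a.e.\ $t$, $\eta_t$ is the law of $\gamma(t)$ restricted to $\{\tau_\gamma>t\}$. As $|\dot\gamma|\le1$, the cost of the pair is
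\[
\mathbb E\,g(\tau_\gamma)\ge\mathbb E\,g\big(|\gamma(\tau_\gamma)-\gamma(0)|\big)\ge\min_\pi\int c\,d\pi .
\]
Since $g$ is strictly increasing, equality holds exactly when the curves are unit speed segments and the law of their end points is an optimal plan.
\end{proof}

The curve \eqref{eq:eta} is narrowly right continuous. We always use this representative, so that a minimizer has a definite value at \emph{every} time.

The Hamiltonian $|p|-g'(t)$ of \eqref{eq:model} is neither smooth nor superlinear. The next proposition shows that the same flows occur for Hamiltonians that are both.

\begin{proposition}\label{prop:smooth}
Assume \ref{A0} and \ref{A1}, and suppose that $g$ is smooth on $[0,\infty)$ with $0<a_1<g'<a_2<\infty$. There is a running cost with $\A=\R^n$ and $f(q,A)=A$ that satisfies the hypotheses {\normalfont\textbf{H0}--\textbf{H6}} of \cite{GKP}, has $\partial_tK=g''$, and for which the conclusions of Proposition \ref{prop:Euler} hold with the same cost $c$.
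\end{proposition}

\begin{proof}
Choose an even, smooth, convex function $h$ that is constant near $0$, satisfies $h(r)=r$ on $[a_1,a_2]$, and has $h''=1$ for large $r$. Let $h^*$ be its Legendre transform and set
\[
K=g'(t)+h^*(|A|),\qquad\text{so that}\qquad H=h(|p|)-g'(t).
\]
Then $K$ is continuous, grows quadratically in $A$, and is at least $a_1-h(0)>0$. The Hamiltonian is smooth with quadratic growth, and the unique maximizing control is $\nabla_pH$. Together with \ref{A1} and $f=A$, these are the cited hypotheses.

For $a\in[a_1,a_2]$ we have $h^*(u)\ge a(u-1)$, with equality exactly when $u=h'(a)=1$. Given a path of duration $\tau$ and length $l$, choose $a\in[a_1,a_2]$ with $g(l)-g(\tau)=a(l-\tau)$. The path then costs at least $g(\tau)+a(l-\tau)=g(l)$, with equality exactly when it has unit speed. For an admissible pair of finite cost, $b$ is square integrable, and Jensen's inequality bounds the cost from below by the mean cost of the random path. The preceding proof therefore applies.
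\end{proof}

\section{The forward and the backward flows}\label{sec:flows}

We now fix an optimal plan $\pi$, and compare $\eta_t$ with the reverse flow
\[
\hat\eta_t=(y-tv)_\#\big(\pi|_{\{\tau>t\}}\big).
\]
Both are supported in $\Omega$. By Kantorovich duality \cite[Theorem 5.10]{V}, there are continuous functions $\phi_0,\psi_0$ on $\Omega$ such that $\psi_0(y)-\phi_0(x)\le c(x,y)$, with equality on $\operatorname{spt}\pi$.

Since $c$ may be singular on the diagonal, we modify it there. Fix $\delta>0$. With a smooth cutoff, choose a $C^2$ function $g_\delta$ that is constant near $0$ and satisfies
\[
g\le g_\delta\le g(\delta)\ \text{ on }[0,\delta],\qquad g_\delta=g\ \text{ on }[\delta,\infty).
\]
Let $c_\delta(x,y)=g_\delta(|y-x|)$. On a closed ball $\mathcal B$ containing $\Omega$ in its interior, define
\[
\phi(x)=\max_{y\in\Omega}\{\psi_0(y)-c_\delta(x,y)\},\qquad\psi(y)=\min_{x\in\mathcal B}\{\phi(x)+c_\delta(x,y)\}.
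\]
Then $\phi$ is semiconvex and $\psi$ is semiconcave. Moreover $\phi\le\phi_0$ and $\psi\ge\psi_0$ on $\Omega$, so that
\begin{equation}\label{eq:dual}
\psi(y)-\phi(x)\le c_\delta(x,y)\ \text{ on }\mathcal B\times\mathcal B,\quad\text{with equality on }\operatorname{spt}\pi\cap\{\tau>\delta\}.
\end{equation}

By Alexandrov's theorem \cite[Theorem 14.25]{V}, at almost every point a semiconvex function has a second order Taylor expansion, and its gradient is differentiable relative to the set where it exists. As both marginals are absolutely continuous, $\pi|_{\{\tau>\delta\}}$ is concentrated on a $\sigma$-compact set
\[
\Gamma\subset\operatorname{spt}\pi\cap\{\tau>\delta\}
\]
of pairs $(x,y)$ such that $x$ is a point of this kind for $\phi$, and $y$ is one for $-\psi$. Differentiating \eqref{eq:dual} gives
\begin{equation}\label{eq:first}
\nabla\phi(x)=\nabla\psi(y)=g'(\tau)\,v\qquad\text{on }\Gamma.
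\end{equation}
In particular, $v$ is determined by $x$ and also by $y$. On the hyperplane $v^\perp$ we consider the symmetric forms and determinants
\[
P=\frac{D^2\phi(x)|_{v^\perp}}{|\nabla\phi(x)|},\quad Q=-\frac{D^2\psi(y)|_{v^\perp}}{|\nabla\psi(y)|},\quad j_t(x)=\det(I+tP),\quad\hat\jmath_t(y)=\det(I+tQ).
\]

\begin{lemma}\label{lem:local}
Let $(x,y)\in\Gamma$. The eigenvalues $\beta_1\le\dots\le\beta_{n-1}$ of $I+\tau P$ are positive. Setting $\Lambda(x,y)=\prod_i\max\{1,1/\beta_i\}$, the following hold.
\begin{enumerate}
\item For $0\le t<\tau$, both $j_t$ and $\hat\jmath_t$ are at least $(1-t/\tau)^{n-1}$, and
\[
j_t\,\hat\jmath_t\ge1,\qquad j_t\ge1/\Lambda .
\]
\item For $\tau/4\le r\le3\tau/4$, we have $\hat\jmath_r\ge4^{1-n}\Lambda$.
\item Suppose $\Lambda>\eps^{1-n}$ with $0<\eps\le1/2$. If $y_1\in\Omega$ satisfies $|y_1-x|>\delta$ and $\psi(y_1)-\phi(x)=c(x,y_1)$, then $|y_1-x|\le(1+2\eps)\tau$.
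\end{enumerate}
\end{lemma}

\begin{proof}
For small $a,b\in v^\perp$,
\[
c_\delta(x+a,y+b)=g(\tau)+\frac{g'(\tau)}{2\tau}|a-b|^2+o(|a-b|^2).
\]
Expanding \eqref{eq:dual} to second order therefore gives
\[
\langle(I+\tau P)a,a\rangle+\langle(I+\tau Q)b,b\rangle\ge2\langle a,b\rangle\qquad\text{for all }a,b\in v^\perp .
\]
Taking $b$ to be a small positive multiple of $a$ shows that $I+\tau P$ is positive definite. Taking $a=(I+\tau P)^{-1}b$ then gives $I+\tau Q\ge(I+\tau P)^{-1}$. With $s=t/\tau$, it follows that
\[
j_t=\prod_i(1-s+s\beta_i),\qquad\hat\jmath_t\ge\prod_i(1-s+s/\beta_i).
\]
Items (1) and (2) now follow from the elementary inequalities
\begin{gather*}
(1-s+s\beta)(1-s+s/\beta)\ge1,\qquad1-s+s\beta\ge\min\{1,\beta\},\\
1-s+s/\beta\ge\min\{s,1-s\}\max\{1,1/\beta\}.
\end{gather*}

For (3), let $\tau_1=|y_1-x|$. Equality holds in \eqref{eq:dual} at $(x,y_1)$. The first order condition in $x$ gives $y_1=x+\tau_1v$ and $g'(\tau_1)=|\nabla\phi(x)|$, and the second order condition gives $I+\tau_1P\ge0$. Since $\Lambda>\eps^{1-n}$ we have $\beta_1<\eps$, and $P$ has the eigenvalue $-(1-\beta_1)/\tau$. Hence $\tau_1\le\tau/(1-\eps)\le(1+2\eps)\tau$.
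\end{proof}

\begin{lemma}\label{lem:injective}
For $t>0$, the maps
\[
\Phi_t(x)=x+t\frac{\nabla\phi(x)}{|\nabla\phi(x)|},\qquad\Psi_t(y)=y-t\frac{\nabla\psi(y)}{|\nabla\psi(y)|}
\]
are injective and approximately differentiable on the first and the second projection of $\Gamma\cap\{\tau>t\}$, respectively. Their Jacobians are $j_t$ and $\hat\jmath_t$.
\end{lemma}

\begin{proof}
Take two pairs in $\Gamma\cap\{\tau>t\}$ with $x_1+tv_1=x_2+tv_2$. If $v_1\ne v_2$, then
\[
|y_2-x_1|=|tv_1+(\tau_2-t)v_2|<\tau_2,
\]
and likewise $|y_1-x_2|<\tau_1$. Exchanging the destinations would strictly lower the cost, which contradicts duality. Hence $v_1=v_2$ and $x_1=x_2$.

The approximate differential of $\Phi_t$ is $I+t(I-v\otimes v)D^2\phi/|\nabla\phi|$. This matrix is block triangular for the splitting $v^\perp\oplus\R v$, with diagonal blocks $I+tP$ and $1$. The argument for $\Psi_t$ is the same.
\end{proof}

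We shall use the area formula in the following form \cite[Section 5.5]{AGS}. If a Borel map $F$ is injective and approximately differentiable on a Borel set $E$, with Jacobian $j>0$, then $|F(E)|=\int_Ej$. Moreover, $F$ pushes a density $u$ concentrated on $E$ to the density $(u/j)\circ F^{-1}$.

\begin{theorem}\label{thm:product}
Assume \ref{A0} and \ref{A1}. For every optimal plan and every $t>0$, the measures $\eta_t$ and $\hat\eta_t$ are absolutely continuous and satisfy \eqref{eq:product-intro}. Consequently,
\begin{equation}\label{eq:L2}
\int\eta_t^2\,dq\le\|\mu\|\,\|\nu\|\,|\Omega| .
\end{equation}
\end{theorem}

\begin{proof}
Take $\delta<t$. The marginals of $\pi|_{\{\tau>t\}}$ are bounded by $\mu$ and $\nu$, and by \eqref{eq:first} their images under $\Phi_t$ and $\Psi_t$ are $\eta_t$ and $\hat\eta_t$. The area formula gives absolute continuity, together with
\begin{equation}\label{eq:density}
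0<\eta_t(x+tv)\le\frac{\mu(x)}{j_t(x)},\qquad0<\hat\eta_t(y-tv)\le\frac{\nu(y)}{\hat\jmath_t(y)}
\end{equation}
for $\pi$-a.e.\ pair with $\tau>t$. Since $j_t\hat\jmath_t\ge1$, this proves \eqref{eq:product-intro}. Therefore
\[
\int\eta_t^2=\int_{\{\tau>t\}}\eta_t(x+tv)\,d\pi\le\|\mu\|\|\nu\|\int_{\{\tau>t\}}\frac{d\pi}{\hat\eta_t(y-tv)}=\|\mu\|\|\nu\|\,\big|\{\hat\eta_t>0\}\big|,
\]
and the last volume is at most $|\Omega|$.
\end{proof}

\begin{remark}
The constant $1$ in \eqref{eq:L2} is optimal, as one sees by translating the uniform measure on a ball by a small vector, with $g(t)=t^2$. In dimension one, $v^\perp$ is trivial and the proof gives $\eta_t\le\|\mu\|$. This is why no concentration appears in the examples of \cite[Section 6]{GKP}.
\end{remark}

\section{Upper bounds on the concentration}\label{sec:upper}

The next step is to estimate how many particles can have a large compression factor $\Lambda$. In this section, $C$ denotes constants that depend only on $n$.

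\begin{lemma}\label{lem:volume}
Let $T\ge2\delta$, and let $E\subset\Gamma$ be a Borel set on which $T<\tau\le2T$.
\begin{enumerate}
\item We have $\int_E\Lambda\,d\pi\le C\|\nu\||\Omega|$.
\item Suppose that $g$ is concave and that $\Lambda>\eps^{1-n}$ on $E$, where $0<\eps\le1/2$. If $g$ is linear, or if $\tau$ varies by at most $2\eps T$ on $E$, then
\[
\pi(E)\le C\eps^n\|\nu\||\Omega| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By inner regularity we may assume that $E$ is compact. Let $E'$ be its second projection. For $r\in[T/2,3T/4]$, set
\[
E^r=\{y-rv;\ (x,y)\in E\}=\Psi_r(E')\subset\Omega .
\]
Since $\tau/4\le r\le3\tau/4$ on $E$, Lemma \ref{lem:local}(2) and the area formula give
\begin{equation}\label{eq:volume}
\int_E\Lambda\,d\pi\le4^{n-1}\|\nu\|\int_{E'}\hat\jmath_r\,dy=4^{n-1}\|\nu\|\,|E^r| .
\end{equation}
This proves (1).

For (2), we claim that $E^{r_1}$ and $E^{r_2}$ are disjoint when $r_1-r_2\ge5\eps T$. Suppose instead that $y_1-r_1v_1=y_2-r_2v_2$ for two pairs in $E$. The two particles pass this point at the times $t_i=\tau_i-r_i>0$. If they exchange their remaining paths, the new paths have lengths
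\[
l_1=t_1+r_2\ge|y_2-x_1|,\qquad l_2=t_2+r_1\ge|y_1-x_2| .
\]
Both exceed $\delta$, and $l_1+l_2=\tau_1+\tau_2$. We have
\[
g(l_1)+g(l_2)\le g(\tau_1)+g(\tau_2).
\]
This is clear for linear $g$. In the other case $t_2-t_1=(\tau_2-\tau_1)+(r_1-r_2)>0$, so that $\tau_1$ and $\tau_2$ lie between $l_1$ and $l_2$, and concavity applies. On the other hand, \eqref{eq:dual} gives
\begin{align*}
g(\tau_1)+g(\tau_2)&=\big[\psi(y_2)-\phi(x_1)\big]+\big[\psi(y_1)-\phi(x_2)\big]\\
&\le c_\delta(x_1,y_2)+c_\delta(x_2,y_1)\le g(l_1)+g(l_2).
\end{align*}
Equality must hold in each term. Since $g_\delta(d)<g(l_2)$ for $d<l_2$, we conclude that $\psi(y_1)-\phi(x_2)=c(x_2,y_1)$ and
\[
|y_1-x_2|=l_2=\tau_2+r_1-r_2\ge\tau_2+5\eps T>(1+2\eps)\tau_2 .
\]
This contradicts Lemma \ref{lem:local}(3), and proves the claim.

The interval $[T/2,3T/4]$ contains at least $1/(20\eps)$ points with spacing $5\eps T$. For one of them, $|E^r|\le20\eps|\Omega|$. Now (2) follows from \eqref{eq:volume}, whose left side is at least $\eps^{1-n}\pi(E)$.
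\end{proof}

We measure concentration by the mass found at density above $\lambda$:
\[
m_t(\lambda)=\int_{\{\eta_t>\lambda\}}\eta_t\,dq,\qquad M(\lambda)=\int_0^\infty m_t(\lambda)\,dt .
\]
For $p>1$,
\begin{equation}\label{eq:tails}
\lambda^{p-1}m_t(\lambda)\le\int\eta_t^p\,dq=(p-1)\int_0^\infty s^{p-2}m_t(s)\,ds,
\end{equation}
and the same holds for $M$ and $\iint\eta^p$. Also $m_t\le1$ and $M\le D$. Thus a bound of order $\lambda^{1-p}$ on $m_t$ or $M$ is a weak $L^p$ estimate, and gives integrability for all smaller exponents.

\begin{theorem}\label{thm:upper}
Assume \ref{A0} and \ref{A1}. Every Eulerian minimizer satisfies \eqref{eq:L2} and the following estimates, for all $t>0$ and $\lambda>0$.
\begin{enumerate}
\item For any $g$,\quad $\displaystyle\int_0^\infty\!\!\int\eta_t^{2+\kappa}\,dq\,dt\le CD\,\|\mu\|^{1+\kappa}\|\nu\||\Omega|$.
\item If $g$ is concave,\quad $m_t(\lambda)\le C\,\|\nu\||\Omega|\,\big(\|\mu\|/\lambda\big)^{1+\kappa}$.
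\item If $g$ is linear,\quad $M(\lambda)\le CD\,\|\nu\||\Omega|\,\big(\|\mu\|/\lambda\big)^{1+2\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:Euler}, the minimizer comes from an optimal plan $\pi$. For $t>\delta$, \eqref{eq:density} and Lemma \ref{lem:local}(1) give
\begin{equation}\label{eq:pointwise}
\eta_t(x+tv)\le\|\mu\|\min\big\{\Lambda,\ (1-t/\tau)^{1-n}\big\}
\end{equation}
for $\pi$-a.e.\ pair with $\tau>t$. Let $T_k=2^{-k}D$.

To prove (1), fix $N$ and take $\delta=T_N/2$. Splitting the integral at $s=\Lambda^{-\kappa}$, we find
\[
\int_0^\tau\min\big\{\Lambda,(1-t/\tau)^{1-n}\big\}^{1+\kappa}dt\le\tau\int_0^\infty\min\{\Lambda^{1+\kappa},s^{-n}\}\,ds=(1+\kappa)\tau\Lambda .
\]
Since $\int\eta_t^{2+\kappa}=\int_{\{\tau>t\}}\eta_t(x+tv)^{1+\kappa}d\pi$, it follows that
\[
\int_{T_N}^\infty\!\int\eta_t^{2+\kappa}\,dq\,dt\le C\|\mu\|^{1+\kappa}\sum_{k=1}^NT_k\int_{\{T_k<\tau\le2T_k\}}\Lambda\,d\pi .
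\]
Apply Lemma \ref{lem:volume}(1) to each term and let $N\to\infty$.

For (2) and (3), set $\eps=(\|\mu\|/\lambda)^\kappa$. Both estimates are trivial if $\eps>1/2$, because $\|\nu\||\Omega|\ge1$. Assume $\eps\le1/2$. By \eqref{eq:pointwise}, almost every pair that contributes to $m_t(\lambda)$ satisfies
\begin{equation}\label{eq:window}
\Lambda>\eps^{1-n},\qquad(1-\eps)\tau<t<\tau .
\end{equation}
For fixed $t$, such pairs have $t<\tau\le t+2\eps t$. Lemma \ref{lem:volume}(2), with $T=t$ and $\delta=t/2$, gives $m_t(\lambda)\le C\eps^n\|\nu\||\Omega|$. This is (2), since $n\kappa=1+\kappa$.

For linear $g$, take again $\delta=T_N/2$. A given pair satisfies \eqref{eq:window} for a time at most $\eps\tau$. Hence, by Lemma \ref{lem:volume}(2),
\[
\int_{T_N}^\infty m_t(\lambda)\,dt\le\sum_{k=1}^N2\eps T_k\,\pi\big\{T_k<\tau\le2T_k,\ \Lambda>\eps^{1-n}\big\}\le CD\eps^{n+1}\|\nu\||\Omega| .
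\]
Letting $N\to\infty$ proves (3).
\end{proof}

\section{Examples of maximal concentration}\label{sec:examples}

We now show that none of the exponents in \eqref{eq:L2} and Theorem \ref{thm:upper} can be improved. Let $g$ satisfy \ref{A0}, fix $R>0$, and let $\sigma\in\{1,0,-1\}$ be the sign of $g''(R)$. Choose $0<\ell\le\min\{1,R/20\}$ such that, if $\sigma\neq0$, then $g''$ does not vanish on $[R-2\ell,R+2\ell]$. From now on, $C\ge1$ denotes constants depending only on $n,g,R$ and $\ell$.

Write $q=(q',q_n)\in\R^{n-1}\times\R$, let $e$ be the last basis vector, and put
\[
U(\xi)=R+\sigma\xi .
\]
On a large scale, our plans will send the height $\xi$ to the height $U(\xi)$. This is a translation if $\sigma=1$ and a reflection if $\sigma=-1$. If $\sigma=0$, only $\xi=0$ is used.

A \emph{lens} with index $i$ is specified by a position $a_i\in\R^{n-1}$ with $|a_i|\le\ell$, a height $\xi_i\in[0,\ell]$, and a scale $0<\eps_i\le\eps_0$. Here $\eps_0\le\ell$ is a small constant. Its focus, radius and aperture are
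\[
z_i=\big(a_i,\,U(\xi_i)+\eps_i\big),\qquad R_i=U(\xi_i)-\xi_i+\eps_i,\qquad\Sigma_i=\{\omega\in S^{n-1};\ |\omega-e|\le\sqrt{\eps_i}\}.
\]
Its source is a thin cap, and its target is a small cone at the focus:
\begin{align*}
X_i&=\{z_i-r\omega;\ \omega\in\Sigma_i,\ R_i\le r\le(R_i^n+\eps_i^n)^{1/n}\},\\
Y_i&=\{z_i-s\omega;\ \omega\in\Sigma_i,\ 0\le s\le\eps_i\}.
\end{align*}
These sets have equal volume,
\begin{equation}\label{eq:lensvolume}
|X_i|=|Y_i|=\tfrac1n\mathcal H^{n-1}(\Sigma_i)\,\eps_i^n\ge C^{-1}\eps_i^{\,n+(n-1)/2}.
\end{equation}
On $X_i$ we have $r-R_i\le C\eps_i^n\le C\eps_i^2$, and on $\Sigma_i$ we have $1-\eps_i/2\le\omega_n\le1$. Therefore, for $x\in X_i$ and $y\in Y_i$,
\begin{equation}\label{eq:location}
|x'-a_i|+|y'-a_i|\le C\sqrt{\eps_i},\qquad|x_n-\xi_i|+|y_n-U(\xi_i)|\le C\eps_i .
\end{equation}
If $\eps_0$ is small, then $y_n-x_n$ and $|y-x|$ lie in $[R/2,2R]$ for all source points $x$ and target points $y$ of any two lenses. On that interval, $C^{-1}\le g'\le C$ and $|g''|\le C$.

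We call a countable family of lenses \emph{$L$-separated} if any two of them, $i\ne k$, satisfy one of the following:
\begin{enumerate}[label=(\roman*)]
\item $a_i=a_k$, $\ \eps_i=\eps_k$, and $|\xi_i-\xi_k|\ge L\eps_i$;
\item $|a_i-a_k|\ge L\big(\sqrt{\eps_i}+\sqrt{\eps_k}\big)$.
\end{enumerate}
For large $L$, \eqref{eq:location} shows that the sets $X_i$ are disjoint, and so are the sets $Y_i$. We let $\mu$ and $\nu$ be the uniform probability measures on $X=\bigcup X_i$ and $Y=\bigcup Y_i$.

\begin{lemma}\label{lem:lenses}
There is $L$, depending only on $n,g,R,\ell$, with the following property. For every $L$-separated family, every optimal plan is concentrated on pairs
\[
(z_i-r\omega,\ z_i-s\omega)\in X_i\times Y_i
\]
with the same index $i$ and the same direction $\omega\in\Sigma_i$.
\end{lemma}

\begin{proof}
We construct dual potentials. For each lens, consider the one dimensional problem of transporting $r^{n-1}dr$ on $[R_i,(R_i^n+\eps_i^n)^{1/n}]$ to $s^{n-1}ds$ on $[0,\eps_i]$, with the cost
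\[
g(r-s)-g(R_i-s).
\]
The two masses are equal, and this cost lies between $0$ and $C\eps_i^2$. Let $\pi_i$ be an optimal plan and let $\phi_i(r),\psi_i(s)$ be conjugate Kantorovich potentials. Their oscillations are bounded by that of the cost, so we may normalize them to satisfy $|\phi_i|,|\psi_i|\le C\eps_i^2$. Define
\[
F(\xi)=\int_0^\xi g'\big(U(\zeta)-\zeta\big)\,d\zeta
\]
and, on $X_i$ and $Y_i$ respectively,
\[
\phi(z_i-r\omega)=F(\xi_i)+\phi_i(r),\qquad\psi(z_i-s\omega)=F(\xi_i)+g(R_i-s)+\psi_i(s).
\]

For $x\in X_i$ and $y\in Y_i$ we have
\[
\psi(y)-\phi(x)\le g(r-s)\le c(x,y).
\]
The second inequality is strict unless $x$ and $y$ lie on the same ray from $z_i$. Both are equalities for the plan that applies $\pi_i$ along each ray of each lens, and this plan, after normalization, has marginals $\mu$ and $\nu$. It is therefore enough to show that
\begin{equation}\label{eq:strict}
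\psi(y)-\phi(x)<c(x,y)\qquad\text{for }x=z_i-r\omega\in X_i,\quad y=z_k-s\tilde\omega\in Y_k,\quad i\ne k .
\end{equation}

Set $\Delta=\xi_i-\xi_k$ and $u=U(\xi_k)+\eps_k-s$. Then $R_k-s=u-\xi_k$, and
\[
g(u-\xi_i)-g(u-\xi_k)+F(\xi_i)-F(\xi_k)=\int_{\xi_k}^{\xi_i}\big[g'(U(\zeta)-\zeta)-g'(u-\zeta)\big]\,d\zeta .
\]
If $\sigma=0$, then $\Delta=0$ and the integral vanishes. Otherwise, suppose first that $u=U(\xi_k)$. By the mean value theorem, the integrand is then $\zeta-\xi_k$ times a value of $\sigma g''\ge C^{-1}$, and the integral is at least $\Delta^2/C$. Moving $u$ by at most $\eps_k$ changes the integral by at most $C\eps_k|\Delta|$. In all cases,
\begin{equation}\label{eq:margin}
g(u-\xi_i)-\big[\psi(y)-\phi(x)\big]\ge C^{-1}\Delta^2-C\eps_k|\Delta|-C(\eps_i^2+\eps_k^2).
\end{equation}
It remains to compare $|y-x|$ with $u-\xi_i$.

In case (i), write $\eps=\eps_i=\eps_k$. Since $z_k-z_i=-\sigma\Delta e$,
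\[
|y-x|\ge\omega\cdot(y-x)\ge-\sigma\Delta\,\omega_n+R_i-s\ge u-\xi_i-\tfrac12\eps|\Delta| .
\]
Together with \eqref{eq:margin}, this gives
\[
c(x,y)-\psi(y)+\phi(x)\ge C^{-1}\Delta^2-C\eps|\Delta|-C\eps^2 .
\]
The right side is positive when $|\Delta|\ge L\eps$ and $L$ is large.

In case (ii), let $d=|a_i-a_k|$. For large $L$, \eqref{eq:location} gives $|y'-x'|\ge d/2$. Hence
\[
|y-x|-(y_n-x_n)\ge\frac{|y'-x'|^2}{2|y-x|}\ge C^{-1}d^2,\qquad y_n-x_n\ge u-\xi_i-C\eps_i .
\]
Together with \eqref{eq:margin}, this gives
\[
c(x,y)-\psi(y)+\phi(x)\ge C^{-1}d^2-C(\eps_i+\eps_k).
\]
The right side is positive for large $L$, because $d^2\ge L^2(\eps_i+\eps_k)$. This proves \eqref{eq:strict}.
\end{proof}

We fix such an $L$. The next lemma says that a lens of scale $\eps$ produces a density of order $\eps^{1-n}$ for a time of order $\eps$.

\begin{lemma}\label{lem:focus}
There is $c_0>0$, depending only on $n,g,R,\ell$, such that the following holds for every $L$-separated family and every optimal plan. If $\mathcal I$ is a set of lenses of the same scale $\eps$, and $R_i-\eps\le t\le R_i-\eps/2$ for all $i\in\mathcal I$, then
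\[
m_t\big(c_0\eps^{1-n}\big)\ge c_0\sum_{i\in\mathcal I}|X_i| .
\]
\end{lemma}

\begin{proof}
Let $W=\sum_{i\in\mathcal I}|X_i|$. By Lemma \ref{lem:lenses}, a particle of the lens $i$ that is bound for a point with $s<\eps/2$ has $\tau=r-s>t$. These particles make up the fraction $2^{-n}$ of the mass of the lens. At time $t$ they lie in
\[
S_i=\{z_i-(r-t)\omega;\ z_i-r\omega\in X_i\}.
\]
Since $0<(r-t)/r\le C\eps$, polar coordinates give $|S_i|\le C\eps^{n-1}|X_i|$. As $|X|\le C$, the set $S=\bigcup_{i\in\mathcal I}S_i$ satisfies
\[
\eta_t(S)\ge W/C_1,\qquad|S|\le C_1\eps^{n-1}W
\]
for some constant $C_1\ge1$. Finally, $m_t(\lambda)\ge\eta_t(S)-\lambda|S|$, so we can take $c_0=1/(2C_1^2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, let $g$ satisfy \ref{A0}, and let $R>0$. Set
\[
(p_0,p_1)=\begin{cases}(2,\ 2+\kappa)&\text{if }g''(R)>0,\\(2+\kappa,\ 2+\kappa)&\text{if }g''(R)<0,\\(2+\kappa,\ 2+2\kappa)&\text{if }g''(R)=0.\end{cases}
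\]
Let $\theta$ be any positive function with $\theta(\lambda)\to0$ as $\lambda\to\infty$. Then there are uniform probability measures $\mu,\nu$ on disjoint compact sets of equal positive volume such that every Eulerian minimizer satisfies
\[
\limsup_{\lambda\to\infty}\frac{\lambda^{p_0-1}m_R(\lambda)}{\theta(\lambda)}=\infty,\qquad\limsup_{\lambda\to\infty}\frac{\lambda^{p_1-1}M(\lambda)}{\theta(\lambda)}=\infty .
\]
\end{theorem}

\begin{proof}
For $N\ge1$, let $B_N\subset\R^{n-1}$ be the ball with centre $2^{-N}\ell e_1$ and radius $\ell_N=2^{-N-3}\ell$. Distinct balls $B_N$ and $B_{N'}$ are at distance at least $\ell_N+\ell_{N'}$. Choose $\delta_N\le\eps_0$ so small that
\[
L\sqrt{\delta_N}\le\ell_N,\qquad\theta(\lambda_N)\le\ell_N^{n-1}/N,\qquad\text{where }\lambda_N=c_0\delta_N^{1-n}.
\]
The $N$-th \emph{block} consists of lenses of scale $\delta_N$. Their positions run through a maximal $2L\sqrt{\delta_N}$-separated subset of $B_N$. Their heights run through $[0,\ell]\cap L\delta_N\mathbb Z$ if $\sigma\ne0$, and equal $0$ if $\sigma=0$. The union of all blocks is $L$-separated. The lenses accumulate only on the line $q'=0$, so $X$ and $Y$ differ from their closures by null sets. These closures are disjoint, since $y_n-x_n\ge R/2$.

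The $N$-th block has at least $C^{-1}\ell_N^{n-1}\delta_N^{-(n-1)/2}$ positions. By \eqref{eq:lensvolume}, each \emph{layer} of lenses with a given height has source volume at least $C^{-1}\ell_N^{n-1}\delta_N^n$. If $\sigma\ne0$, there are at least $C^{-1}\delta_N^{-1}$ layers.

At time $t=R$, Lemma \ref{lem:focus} applies to the lenses with $R_i=R+\delta_N$. These include the whole block if $\sigma=1$, and the layer $\xi=0$ in any case. Thus
\[
m_R(\lambda_N)\ge C^{-1}\ell_N^{n-1}\begin{cases}\delta_N^{n-1},&\sigma=1,\\\delta_N^n,&\sigma\ne1.\end{cases}
\]
Each lens of the block contributes in Lemma \ref{lem:focus} for a time $\delta_N/2$. Integrating in $t$, we get
\[
M(\lambda_N)\ge C^{-1}\ell_N^{n-1}\begin{cases}\delta_N^n,&\sigma\ne0,\\\delta_N^{n+1},&\sigma=0.\end{cases}
\]
Since $\delta_N=(c_0/\lambda_N)^\kappa$, both quotients in the statement are at least $N/C$ at $\lambda=\lambda_N$. This holds for every optimal plan, hence for every minimizer by Proposition \ref{prop:Euler}.
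\end{proof}

We can now put the estimates and the examples together.

\begin{theorem}\label{thm:table}
For every $g$ satisfying \ref{A0}, the critical exponents of the problem \eqref{eq:model}, over all marginals satisfying \ref{A1}, are those in \eqref{eq:table}. The unstarred exponents are attained, and weak type estimates hold at the starred ones.
\end{theorem}

\begin{proof}
The positive statements follow from Theorem \ref{thm:upper} and \eqref{eq:tails}. If $g$ is not concave, choose $R$ with $g''(R)>0$. If it is concave and not linear, choose $R$ with $g''(R)<0$. If it is linear, choose any $R$. Apply Theorem \ref{thm:lower} with $\theta(\lambda)=1/\log(2+\lambda)$. By \eqref{eq:tails}, every minimizer has $\eta_R\notin L^p(\R^n)$ for all $p>p_0$, and $\eta\notin L^p(\R^+\times\R^n)$ for all $p>p_1$.
\end{proof}

\begin{remark}\label{rem:smooth}
The functions $g(t)=2t-\log(1+t)$ and $g(t)=t+\log(1+t)$ satisfy the assumptions of Proposition \ref{prop:smooth}. They give problems of type {\normalfont\textbf{TC}} and {\normalfont\textbf{TD}} with smooth Hamiltonians. In our examples both marginals are absolutely continuous and have disjoint supports, so all the hypotheses of \cite[Theorem 5.5]{GKP} hold. No integrability beyond the first two rows of \eqref{eq:table} can therefore be added to the conclusion of that theorem.
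\end{remark}

\section{Connections with displacement convexity and transport densities}

We finish with two consequences for the classical problem with cost $g(|y-x|)$. Neither requires convexity of $g$. The first is a substitute for the displacement convexity of the entropy $\operatorname{Ent}(u)=\int u\log u$. The second extends the boundedness of the transport density, known for Monge's cost \cite{FM,DP,S}, by the argument of \cite{S}: each half of a segment is estimated from its nearer end.

\begin{proposition}
Assume \ref{A0} and \ref{A1}, and let $\pi$ be an optimal plan.
\begin{enumerate}
\item If $0<t<\operatorname{dist}(\operatorname{spt}\mu,\operatorname{spt}\nu)$, then
\[
\operatorname{Ent}(\eta_t)+\operatorname{Ent}(\hat\eta_t)\le\operatorname{Ent}(\mu)+\operatorname{Ent}(\nu).
\]
\item The transport density satisfies $\displaystyle\int_0^\infty\eta_t\,dt\le2^{n-2}D\big(\|\mu\|+\|\nu\|\big)$.
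\end{enumerate}
\end{proposition}

\begin{proof}
In (1), every pair has $\tau>t$, and all four entropies are finite by \eqref{eq:L2} and its analogue for $\hat\eta_t$. Integrate the logarithm of \eqref{eq:product-intro} against $\pi$.

For (2), cutting each segment at its midpoint gives
\[
\int_0^\infty\eta_t\,dt=\int_0^{D/2}\Big[(x+tv)_\#\big(\pi|_{\{\tau>2t\}}\big)+(y-tv)_\#\big(\pi|_{\{\tau>2t\}}\big)\Big]dt .
\]
For each $t$, take $\delta<t$. On $\Gamma\cap\{\tau>2t\}$ both Jacobians are at least $2^{1-n}$, by Lemma \ref{lem:local}(1). The integrand is therefore at most $2^{n-1}(\|\mu\|+\|\nu\|)$.
\end{proof}

Thus the total traffic through a point is always bounded. The singularities of Section \ref{sec:examples} come from that traffic passing in a very short time.

\begin{remark}
Our examples use two features: the Hamiltonian is affine in $|p|$ on the relevant range, and the supports have infinitely many components. We have not treated uniformly convex Hamiltonians, running costs that depend on position, or marginals that are bounded below on convex sets. The critical exponents may be different in those settings.
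\end{remark}

\end{document}
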